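# A Multiscale Oracle Inequality for Differentially Private Uplift Estimation under Arbitrary Feature Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study uplift estimation from a randomized trial with bounded outcomes, under central $\epsilon$-differential privacy with $\epsilon\le1$. Betlei et al. bounded the Precision in Estimation of Heterogeneous Effects (PEHE) of a partition estimator for one feature, Lipschitz responses and balanced cells. We prove an oracle inequality with an absolute constant that holds for every uplift, every feature distribution and every countable dictionary of candidate models. For a class with sup-norm entropy at most $H\ge1$, it bounds the PEHE by a constant times

$$\inf_{0<\rho\le1}\Big\{\rho^2+\frac{H(\rho)}n+\frac1{n\epsilon}\int_\rho^1H(\eta)\,d\eta\Big\}.$$

For every nonincreasing $H$, some such class has a matching lower bound, capped at a constant. For $s$-Hölder uplifts on $[0,1]^d$ and $n\epsilon\ge1$, we show that the minimax PEHE over all feature distributions has order $n^{-2s/(2s+d)}+(n\epsilon)^{-\min\{1,\,2s/(s+d)\}}$. One estimator attains this rate for all $s>0$, with no logarithmic loss. These estimators are not claimed to be computationally efficient. For known $s\le1$, we also attain the rate in near-linear time from noisy SUM and COUNT queries.

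## KEYWORDS

Uplift Modeling, Differential Privacy, Oracle Inequality, Metric Entropy, Aggregated Data

## 1 INTRODUCTION

### 1.1 Motivations

An uplift model predicts how much a treatment changes the outcome of an individual with given features. A simple way to train one privately is to partition the feature space and release noisy averages in each cell. This works when the cells are well populated and their size suits the smoothness of the uplift.

Neither condition can be checked without spending privacy budget. We therefore ask what accuracy is possible when the feature distribution is arbitrary and the structure of the uplift is unknown.

### 1.2 Related Work

*1.2.1 Uplift from aggregated data.* The $\epsilon$-ADUM method of Betlei et al. [1] releases noisy sums and counts on a fixed partition with $p$ cells. For one feature, Lipschitz response functions and balanced cells, their Corollary 1 gives a high-probability PEHE bound of order

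$$p^{-2}+\frac pn+\frac{p^2}{n^2\epsilon^2}.\tag{1}$$

The best $p$ yields $n^{-2/3}+(n\epsilon)^{-1}$. Later work privatizes general learners of treatment effects [2, 3].

*1.2.2 Private nonparametric regression.* For a uniform feature on $[0,1]$, the single-server case of Cai, Chakraborty and Vuursteen [4] gives the minimax rate $n^{-2s/(2s+1)}+(n\epsilon)^{-2s/(s+1)}$, up to logarithms and under approximate privacy. For $s>1$ the privacy term is smaller than ours. Theorem 4 shows that this term cannot be attained for all feature distributions. Golowich [5] gives sufficient conditions for private learnability of general real-valued classes.

*1.2.3 Private learning from covers.* The standard method for general classes runs the exponential mechanism [6] with the squared loss on a single cover; see [7, 8] for recent uses. For entropy $\eta^{-\gamma}$, its guarantee is $(n\epsilon)^{-2/(2+\gamma)}$. Covers and packings also govern private hypothesis selection [9] and metric privacy [10]. The chaining mechanisms of [11] use several scales for query release and divide the privacy budget among them.

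*1.2.4 Borrowed tools.* Our sampling rule has the two-level form of Audibert and Catoni's posterior [12], built on truncated loss differences. Truncated comparisons also appear in optimal private tests [13]. Code lengths are used as by Barron and Cover [14]. Analyzing an exponential mechanism through a map between its outputs is an idea also found in [15]. We use the link between privacy and generalization [16], the private Assouad method [17], private trees with unequal budgets [18], and the classical encoding of smooth functions [19].

To our knowledge, the new ingredient is a prior that is nearly invariant under clipping. It lets a single private draw be accurate at all scales.

### 1.3 Our contributions

All results concern randomized trials with bounded outcomes and $\epsilon\le1$.

1. We introduce the $\epsilon$-Multiscale Uplift Model ($\epsilon$-MUM) and prove an oracle inequality with no condition on the uplift or the feature distribution (Theorem 1).
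2. For every entropy bound, we determine up to absolute constants the minimax PEHE of the hardest class satisfying it (Theorem 2).
3. For Lipschitz uplifts of one feature, we replace the last term of (1) by $1/(n\epsilon)$ and remove the balance condition, using only aggregate queries (Theorem 3). No fixed partition lets $\epsilon$-ADUM do this (Proposition 2).
4. We determine the distribution-free minimax rate for every Hölder smoothness and dimension, and attain it without knowing the smoothness (Theorem 4).

Proofs are in the appendices.

## 2 $\epsilon$-MUM AND ITS PRIVACY-UTILITY TRADE-OFF

### 2.1 Preliminaries

*2.1.1 Variables and data.* We observe $n\ge2$ independent copies of $(X,T,Y)$. The feature $X$ has an unknown law $\mu$ on a measurable space $\mathcal K$. The treatment $T$ is a fair coin independent of $X$, and the outcome is scaled so that $|Y|\le1/2$. The uplift is

$$u(x)=\mathbb E[Y\mid X=x,T=1]-\mathbb E[Y\mid X=x,T=0].$$

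The usual transformed outcome $Z=2(2T-1)Y$ satisfies $|Z|\le1$ and $\mathbb E[Z\mid X]=u(X)$. Our upper bounds use only these two facts. We write $\mu[f]=\int f\,d\mu$, $\|f\|^2=\mu[f^2]$ and $\mathrm{PEHE}(\hat u)=\mathbb E\|\hat u-u\|^2$.

A mechanism is $(\epsilon,\delta)$-DP if its output laws on any two datasets differing in one record satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. It is $\epsilon$-DP if $\delta=0$. Throughout, $0<\epsilon\le1$ and

$$\psi(x)=\max\{-\epsilon,\min\{x,\epsilon\}\},\qquad \phi(x)=x\psi(x)=\min\{x^2,\epsilon|x|\}.$$

The constants $c,C>0$ may change from line to line. They are absolute in this section.

*2.1.2 Dictionaries.* A *dictionary* is a nonempty countable family $\mathcal W$ of measurable functions $\mathcal K\to[-1,1]$, with lengths $\ell(w)\ge1$ such that $\sum_we^{-\ell(w)}\le1$. It may mix discretized models of any kind, such as partitions, trees and polynomials.

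### 2.2 $\epsilon$-MUM: definition and algorithm

Let $\mathcal R=\{1,\frac12,\frac14,\dots\}$. For $w\in\mathcal W$ and $r\in\mathcal R\cup\{0\}$, the *clip* $c_{w,r}$ sends a function $v$ to its pointwise projection onto $[w-r,w+r]$. Give the clips the weights

$$q(c_{w,0})=\tfrac14e^{-\ell(w)},\qquad q(c_{w,r})=\tfrac r8e^{-\ell(w)}\quad(r\in\mathcal R).$$

These weights sum to at most $1/2$.

Let $\mathcal V$ be the countable set of functions obtained from $0$ by finitely many clips. They take values in $[-1,1]$. Define $\Pi(v)$ as the sum of $q(c_1)\cdots q(c_m)$ over all sequences of $m\ge0$ clips with $c_m\cdots c_1(0)=v$. Then $\Pi$ has total mass at most $2$, and $\Pi(w)\ge e^{-\ell(w)}/4$ for $w\in\mathcal W$.

Appending a clip $c$ to a sequence is injective and multiplies its weight by $q(c)$. Hence, for every $F\ge0$,

$$\sum_v\Pi(v)F(cv)\le\frac1{q(c)}\sum_v\Pi(v)F(v).\tag{2}$$

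**Algorithm 1 ($\epsilon$-MUM).**

1. For $v,h\in\mathcal V$, define the advantage of $h$ over $v$:
$$\Gamma(v,h)=\frac1{16}\sum_{i=1}^n\psi\big(h(X_i)-v(X_i)\big)\Big(Z_i-\frac{v(X_i)+h(X_i)}2\Big).$$
2. Set $A(v)=\sum_h\Pi(h)e^{\Gamma(v,h)}$ and $N=\sum_v\Pi(v)/A(v)$.
3. Return one draw $\hat u$ from $P(v)=\Pi(v)/(NA(v))$.

**Remark.** If all dictionary elements are constant on the cells of one partition, the curator needs only the exact SUM of $Z$ and the COUNT in each cell.

### 2.3 General PEHE bound

The first inequality below controls errors of size up to about $\epsilon$. The second controls each larger size separately.

**Proposition 1.** *Algorithm 1 is $\epsilon$-DP. For every $w\in\mathcal W$,*

$$\mathbb E\,\mu[\phi(\hat u-w)]\le e\Big(16\|u-w\|^2+128\,\frac{\ell(w)+\log8}n\Big).\tag{3}$$

*For every $w\in\mathcal W$ and every $r\in\mathcal R$ with $r\ge5\epsilon$,*

$$\mathbb E\,\mu[(|\hat u-u|-2r)_+]\le e\Big(5\mu[(|u-w|-r/2)_+]+64\,\frac{\ell(w)+\log(8/r)}{n\epsilon}\Big).\tag{4}$$

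In (4), each scale $r$ may use its own comparator $w$, and each benefits from the full budget $\epsilon$. Summing over scales gives the main result. For $\eta>0$, set

$$\Psi(\eta)=\inf_{w\in\mathcal W}\Big\{\mu[(|u-w|-\eta)_+]+\frac{\ell(w)}{n\epsilon}\Big\}.$$

**Theorem 1.** *For every dictionary, every $\mu$ and every $u$, the output of Algorithm 1 satisfies*

$$\mathrm{PEHE}(\hat u)\le C\inf_{w\in\mathcal W}\Big\{\|u-w\|^2+\frac{\ell(w)}n\Big\}+C\int_0^1\Psi(\eta)\,d\eta.\tag{5}$$

The first term is the non-private bias-variance trade-off of [14]. Using the same $w$ at every scale bounds the integral by $\frac12\|u-w\|^2+\ell(w)/(n\epsilon)$, which is the order of the usual exponential mechanism guarantee. The improvement comes from taking the infimum inside the integral.

### 2.4 The trade-off in terms of entropy

Let $H:(0,1]\to[1,\infty)$ be nonincreasing. A class $\mathcal U$ of uplifts *has entropy at most $H$* if, for each $\eta\in(0,1]$, it is covered by at most $e^{H(\eta)}$ sup-norm balls of radius $\eta$ with measurable centers. Define

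$$\Phi_H=\min\Big\{1,\ \inf_{0<\rho\le1}\Big(\rho^2+\frac{H(\rho)}n+\frac1{n\epsilon}\int_\rho^1H(\eta)\,d\eta\Big)\Big\}.$$

**Theorem 2.**

*(a) If $\mathcal U$ has entropy at most $H$, there is a dictionary for which $\epsilon$-MUM has PEHE at most $C\Phi_H$ for all $u\in\mathcal U$ and all $\mu$.*

*(b) For every $H$, there is a class $\mathcal U$ on $\mathcal K=\mathbb N$, with entropy at most $H$, that has the following property. For all $n$ and $\epsilon$ there is a $\mu$ under which every $(\epsilon,\delta)$-DP estimator with $\delta\le\epsilon$ has worst-case PEHE over $\mathcal U$ at least $c\Phi_H$.*

For $H(\eta)=\eta^{-\gamma}$ and $n\epsilon\ge2$, the order of $\Phi_H$ is $n^{-2/(2+\gamma)}$ plus:

- $(n\epsilon)^{-1}$ if $\gamma<1$;
- $(n\epsilon)^{-1}\log(n\epsilon)$ if $\gamma=1$;
- $(n\epsilon)^{-2/(1+\gamma)}$ if $\gamma>1$.

Each of these privacy terms is polynomially smaller than the single-cover guarantee $(n\epsilon)^{-2/(2+\gamma)}$. By part (b), the logarithm at $\gamma=1$ is necessary for some classes. The next section shows that Hölder classes avoid it.

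## 3 RESULTS FOR SMOOTH UPLIFTS

Let $\mathcal K=[0,1]^d$ and $k=\lceil s\rceil-1$. The class $\Sigma(s,L)$ contains the functions $u:\mathcal K\to[-1,1]$ whose derivatives of orders $1,\dots,k$ are bounded by $L>0$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$. The two response functions need not be smooth. Constants may now depend on $s,d,L$.

### 3.1 Learning from aggregated data

Without balanced cells, a fixed partition loses a power of $n\epsilon$.

**Proposition 2.** *Let $d=1$ and $n\epsilon\ge1$, and fix a finite partition. Suppose the prediction in each cell is a constant computed from the noisy sums and counts that $\epsilon$-ADUM releases for that cell. Then the worst-case PEHE over $u\in\Sigma(1,1)$ and all $\mu$ is at least $c(n\epsilon)^{-2/3}$.*

A privately chosen partition removes this loss. Fix $0<s\le d$ and put

$$\eta_j=2^{-js},\qquad \tau_j=1/\phi(\eta_j),\qquad J=\lceil d^{-1}\log_2n\rceil.$$

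The dyadic cubes of level $j$ have side $2^{-j}$ and partition $\mathcal K$. A cube $G$ has volume $|G|$ and contains $N_G$ sample points. Let $D$ be the number of monomials $x^\alpha$ of degree less than $s$, and let $\kappa=4(D+1)/(1-2^{-s})$.

**Algorithm 2 (aggregation on a private tree).**

1. For each cube $G$ of level $1\le j\le J$, release $\tilde N_G=N_G+\mathrm{Lap}(8j^2/\epsilon)$.
2. Retain the root. Retain a cube of level $1\le j\le J$ if its parent is retained and $\tilde N_G\ge2\tau_j$. Let $t(G)$ be the height of $G$ in the retained tree, with $t(G)=0$ at leaves.
3. For each retained $G$, release the sums over $G$ of $Z_i$ and of the $D$ monomials $X_i^\alpha$, each with independent $\mathrm{Lap}(\kappa2^{st(G)}/\epsilon)$ noise. The monomial $1$ gives a noisy count.
4. Divide by this count and truncate to $[-1,1]$, obtaining means $\hat y_G$ and $\hat m_{G,\alpha}$.
5. Predict $\hat u(x)=\hat y_{G(x)}$, where $G(x)$ is the smallest retained cube containing $x$.

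For $s\le1$, the only queries are COUNT and the SUM of $Z$. For fixed $d$, training takes $O(n\log n)$ arithmetic operations and noise draws.

**Theorem 3.** *Algorithm 2 is $\epsilon$-DP. If $s\le1$, then for all $u\in\Sigma(s,L)$ and all $\mu$,*

$$\mathrm{PEHE}(\hat u)\le C\inf_{p\ge1}\Big\{p^{-2s/d}+\frac pn+\frac{p^{1-s/d}}{n\epsilon}\Big\}.\tag{6}$$

For $s=d=1$, the privacy term does not depend on $p$. Since $p^{-2}+p^2/(n\epsilon)^2\ge2/(n\epsilon)$, the bound (6) is at most a constant times (1) for every $p$.

### 3.2 The minimax rate for every smoothness

**Theorem 4.** *Fix $d$ and $L$, assume $n\epsilon\ge1$, and let*

$$R_s=n^{-2s/(2s+d)}+(n\epsilon)^{-\min\{1,\,2s/(s+d)\}}.$$

*There is one $\epsilon$-DP estimator, depending on neither $s$ nor $\mu$, whose PEHE is at most $CR_s$ for all $s>0$, all $u\in\Sigma(s,L)$ and all $\mu$. Conversely, every $(\epsilon,\delta)$-DP estimator with $\delta\le\epsilon$ has worst-case PEHE at least $cR_s$ over $\Sigma(s,L)$ and all $\mu$.*

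Smoothness therefore stops improving the privacy term at $s=d$. The setting of [1] lies exactly at this critical value. For $s\ne d$, the upper bound follows from Theorem 1 with a fixed dictionary. For $s=d$, we use Algorithm 2 to build part of the dictionary.

## 4 CONCLUSION

A single private draw can compete with a different model at each error scale. This gives the optimal bound in terms of sup-norm entropy and, combined with a private tree, the distribution-free minimax rate for every Hölder class.

Two questions remain open. One is to attain (5) efficiently for structured dictionaries. The other is to track the noise variance, which our bounds replace by the outcome range.

## A PROOFS OF PROPOSITION 1 AND THEOREM 1

### A.1 Two consequences of privacy

Write $\xi_i=Z_i-u(X_i)$.

**Lemma 1.** *Let $V$ be an $\epsilon$-DP output computed from the records $(X_i,Z_i)$, and let $F$ be bounded and measurable. For each $i$:*

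*(a) if $F\ge0$, then $\mathbb E\,\mu[F(V,\cdot)]\le e\,\mathbb EF(V,X_i)$;*

*(b) $|\mathbb E[F(V,X_i)\xi_i]|\le2\epsilon\,\mathbb E|F(V,X_i)|$.*

*Proof.* (a) Replace record $i$ by an independent copy. The new output $V'$ has the law of $V$ and is independent of $X_i$. Privacy gives $\mathbb EF(V',X_i)\le e^\epsilon\,\mathbb EF(V,X_i)$.

(b) By taking positive and negative parts, we may assume $F\ge0$. Condition on all data except $Z_i$. Let $f(z)$ be the mean of $F(V,X_i)$ when $Z_i=z$, and let $\bar f$ be the conditional mean of $f(Z_i)$. Privacy gives $|f(z)-\bar f|\le(e^\epsilon-1)\bar f\le2\epsilon\bar f$. Conditionally, $\xi_i$ has mean zero and variance at most $1$. Hence $|\mathbb E[f(Z_i)\xi_i]|=|\mathbb E[(f(Z_i)-\bar f)\xi_i]|\le2\epsilon\bar f$. Now average over the remaining data. ∎

### A.2 Privacy and an exchange inequality

Define the probability law $Q_v(h)=\Pi(h)e^{\Gamma(v,h)}/A(v)$. Each record contributes at most $\epsilon/8$ in absolute value to $\Gamma$. Replacing one record thus changes $\Gamma$, $\log A$ and $\log N$ by at most $\epsilon/4$ each. So $P(v)$ and $Q_v(h)$ each change by a factor of at most $e^{\epsilon/2}$. In particular, Algorithm 1 is $\epsilon$-DP.

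Fix a clip $c$. For the analysis only, draw $v\sim P$ and then $h\sim Q_{cv}$. The pair $(v,h)$ is $\epsilon$-DP. For fixed data, two applications of (2) give

$$\begin{aligned}
\mathbb E\,e^{\Gamma(v,ch)-\Gamma(cv,h)}
&=\sum_v\frac{P(v)}{A(cv)}\sum_h\Pi(h)e^{\Gamma(v,ch)}\\
&\le\frac1{q(c)}\sum_v\frac{P(v)A(v)}{A(cv)}
=\frac1{q(c)N}\sum_v\frac{\Pi(v)}{A(cv)}\le\frac1{q(c)^2}.
\end{aligned}$$

By Jensen's inequality,

$$\mathbb E[\Gamma(v,ch)-\Gamma(cv,h)]\le2\log(1/q(c)).\tag{7}$$

### A.3 Proof of (4)

Take $c=c_{w,r}$ with $r\ge5\epsilon$. Fix $i$ and evaluate all functions at $X_i$. Put $a=v-w$ and $b=h-w$, and let $\bar a,\bar b$ be their projections onto $[-r,r]$. Set

$$\alpha=a-\bar a,\qquad\beta=b-\bar b,\qquad m=(\bar a+\bar b)/2,$$
$$g_1=\psi(\bar b-a),\qquad g_2=\psi(\bar a-b),\qquad g=g_1+g_2.$$

The contribution of record $i$ to $16[\Gamma(v,ch)-\Gamma(cv,h)]$ is

$$\Delta_i=g\xi_i+g(u-w)-gm-\tfrac12(g_1\alpha+g_2\beta).$$

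If $\alpha>0$, then $\bar a=r$ and $\bar b-a\le-\alpha$. The case $\alpha<0$ is symmetric. Hence $-g_1\alpha\ge\phi(\alpha)\ge\epsilon(|\alpha|-\epsilon)_+$. Likewise, $-g_2\beta\ge0$.

We claim that $-gm\ge|g|(r-\epsilon/2)$. There are three cases.

- If $\alpha=\beta=0$, then $g=0$.
- Suppose $|\bar a-\bar b|\ge\epsilon$, say $\bar a-\bar b\ge\epsilon$. Then $\bar a>-r$ and $\bar b<r$, so $\alpha\ge0\ge\beta$. Thus $g_1=-\epsilon$, $g_2=\epsilon$ and $g=0$.
- Otherwise, by symmetry, we may assume $\alpha>0$ and $|\bar a-\bar b|<\epsilon$. Then $\bar a=r$ and $\bar b>r-\epsilon>-r$, so $\beta\ge0$. Thus $g\le\psi(\bar b-\bar a)+\psi(\bar a-\bar b)=0$, while $m\ge r-\epsilon/2$.

This proves the claim. Lemma 1(b), applied to the pair $(v,h)$, gives $\mathbb E[g\xi_i]\ge-2\epsilon\,\mathbb E|g|$. Using $|g|\le2\epsilon$ and $r\ge5\epsilon$, we obtain

$$\begin{aligned}
\mathbb E\Delta_i&\ge\mathbb E\big[|g|(r-\tfrac52\epsilon-|u-w|)\big]+\tfrac\epsilon2\,\mathbb E(|\alpha|-\epsilon)_+\\
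&\ge-2\epsilon\,\mu[(|u-w|-r/2)_+]+\tfrac\epsilon2\,\mathbb E(|v-w|-3r/2)_+.
\end{aligned}$$

By (7), $\sum_i\mathbb E\Delta_i\le32(\ell(w)+\log(8/r))$. Therefore

$$\frac1n\sum_i\mathbb E\big(|v-w|(X_i)-3r/2\big)_+\le4\mu[(|u-w|-r/2)_+]+64\,\frac{\ell(w)+\log(8/r)}{n\epsilon}.$$

Finally, $(|v-u|-2r)_+\le(|v-w|-3r/2)_++(|u-w|-r/2)_+$. Lemma 1(a) now gives (4). ∎

### A.4 Proof of (3)

Set

$$U(h)=\frac1{64}\sum_i\phi\big(h(X_i)-w(X_i)\big),\qquad M=\sum_h\Pi(h)e^{\Gamma(w,h)+U(h)}.$$

Since $\Gamma$ is antisymmetric, $A(v)\ge\Pi(w)e^{-\Gamma(w,v)}$. Also $N\ge\Pi(w)/A(w)\ge\Pi(w)/M$. Together these give

$$\sum_vP(v)e^{U(v)}\le M^2/\Pi(w)^2.\tag{8}$$

Fix $h$, and let $\psi_i,\phi_i$ be the values of $\psi,\phi$ at $h(X_i)-w(X_i)$. Record $i$ contributes

$$\tfrac1{16}\big[\psi_i\xi_i+\psi_i(u-w)(X_i)-\phi_i/4\big]$$

to $\Gamma(w,h)+U(h)$. Hoeffding's lemma gives $\mathbb E[e^{t\xi_i}\mid X_i]\le e^{t^2/2}$. Moreover, $\psi_i(u-w)\le\psi_i^2/8+2(u-w)^2$ and $\psi_i^2\le\phi_i$. Since $\frac1{32}+\frac18<\frac14$ and $\Pi$ has mass at most $2$,

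$$\mathbb E[M\mid X_1,\dots,X_n]\le2\exp\Big(\frac18\sum_i(u-w)^2(X_i)\Big).$$

Jensen's inequality, applied to (8) and then to $\log M$, yields

$$\mathbb EU(\hat u)\le2(\ell(w)+\log8)+\tfrac n4\|u-w\|^2.$$

Lemma 1(a) gives (3). ∎

### A.5 Proof of Theorem 1

For $0\le x\le2$,

$$x^2\le40\phi(x)+16\sum_{r\in\mathcal R,\ r\ge5\epsilon}r(x-2r)_+.$$

Indeed, the first term suffices if $x\le40\epsilon$. Otherwise the dyadic $r\in(x/8,x/4]$ exceeds $5\epsilon$ and satisfies $r(x-2r)\ge x^2/16$.

Apply this to $x=|\hat u-u|$ and integrate. Since $\sqrt\phi$ is increasing and concave on $[0,\infty)$, we have $\phi(\hat u-u)\le2\phi(\hat u-w)+2(u-w)^2$. So (3) bounds the first part by the first term of (5).

By (4), the second part is at most

$$C\sum_{r\in\mathcal R}r\Psi(r/2)+\frac C{n\epsilon}\sum_{r\in\mathcal R}r\log(8/r).$$

As $\Psi$ is nonincreasing, $r\Psi(r/2)\le4\int_{r/4}^{r/2}\Psi$. The last series converges, and $\Psi\ge1/(n\epsilon)$. Both sums are thus at most $C\int_0^1\Psi$. ∎

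## B PROOF OF THEOREM 2

### B.1 Upper bound

**Lemma 2.** *Suppose that for each $\eta\in(0,1]$ the dictionary contains a $w$ with $\|u-w\|_\infty\le\eta+1/n$ and $\ell(w)\le4H(\eta)$. Then $\epsilon$-MUM has PEHE at most $C\Phi_H$.*

*Proof.* The PEHE is at most $4$, so it suffices to consider $\rho\le1/2$. The first infimum in (5) is at most $(\rho+1/n)^2+4H(\rho)/n$. Also $\Psi(\eta)\le5H(\eta)/(n\epsilon)$. Since $\Psi(\eta)\le\rho+\Psi(\eta+\rho)$, we have $\int_0^1\Psi\le\rho^2+2\int_\rho^1\Psi$. Apply Theorem 1. ∎

For each integer $k$ such that $\{\eta:H(\eta)\le k\}$ is nonempty, choose a radius in this set within $1/n$ of its infimum. Take a cover of that radius with at most $e^k$ centers, truncate them to $[-1,1]$, and give them length $2k$. This is a dictionary because $\sum_{k\ge1}e^{-k}<1$. The choice $k=\lceil H(\eta)\rceil$ verifies the hypothesis of Lemma 2 and proves (a).

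### B.2 Lower bound

**Lemma 3.** *Let $x_1,\dots,x_K$ be distinct points and let $a_k\in[0,1/2]$. Suppose that for every $\theta\in\{\pm1\}^K$ the class contains a function with values $\theta_ka_k$ at the points $x_k$. Let $\mu=\sum_k\mu_k\delta_{x_k}$ be a probability law with $200n\mu_k\phi(a_k)\le1$ for all $k$. Then every $(\epsilon,\delta)$-DP estimator with $\delta\le\epsilon$ has worst-case PEHE at least $\frac14\sum_k\mu_ka_k^2$.*

*Proof.* Take $Y=((2T-1)u(X)+\zeta)/2$, where $\zeta$ is independent noise with density $f(t)=12(\frac12-|t|)_+^2$. Then $|Y|\le1/2$, and given $(X,T)$ the variable $Z-u(X)$ has density $f$.

Since $\int((\sqrt f)')^2=12$, the shifts of $\sqrt f$ by $\pm a_k$ are within $7a_k$ in $L^2$. Such a Hellinger distance dominates total variation, and its square is subadditive over products.

Flip the sign $\theta_k$. The law of the sample moves by at most $7a_k\sqrt{n\mu_k}$ in total variation. The law of one record moves by at most $7\mu_ka_k$, so the two samples can be coupled to differ in at most $7n\mu_ka_k$ records on average. Each changed record moves the output law by at most $e^\epsilon-1+\delta\le3\epsilon$. The two output laws are therefore within

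$$\min\{7a_k\sqrt{n\mu_k},\ 21n\epsilon\mu_ka_k\}\le1/2.$$

For uniform $\theta$, the sign of $\hat u(x_k)$ thus differs from $\theta_k$ with probability at least $1/4$. Each such error costs at least $\mu_ka_k^2$. ∎

To prove (b), set $b_k=\sup\{\eta:H(\eta)\ge k\}$, with $\sup\emptyset=0$, and $a_k=b_k/2$. Let $\mathcal U$ contain all functions with $u(k)=\pm a_k$ for $k\ge1$. If $a_k>\eta$, then $k\le H(\eta)$. Recording the signs at these indices gives an $\eta$-cover of size at most $2^{H(\eta)}$.

Let $m_k=1/(200n\phi(a_k))\in(0,\infty]$, and let $K$ be the first index with $m_1+\dots+m_K\ge1$. Put mass $m_k$ at each $k<K$ and the remaining mass at $K$. Since $(a_k)$ is nonincreasing,

$$\sum_k\mu_ka_k^2\ge\max\Big\{a_K^2,\ \frac1{400n}\sum_{k<K}\Big(1+\frac{a_k}\epsilon\Big)\Big\}.$$

If $b_K=1$, Lemma 3 already gives the claim. Otherwise, every $\eta\in(b_K,1]$ satisfies $H(\eta)<K$, and so

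$$H(\eta)\le2\lfloor H(\eta)\rfloor\le2\,\#\{k<K:b_k\ge\eta\}.$$

Letting $\rho$ decrease to $b_K$ gives

$$\Phi_H\le b_K^2+\frac2n\sum_{k<K}\Big(1+\frac{b_k}\epsilon\Big).$$

Lemma 3 completes the proof. ∎

## C PROOFS FOR AGGREGATED DATA

### C.1 Proof of Proposition 2

Let the partition have $p$ nonempty cells, and take $Y=(2T-1)u(X)/2$. Two of the points $0,1/p,\dots,1$ share a cell. The uniform law on these two points, with $u(x)=x-1/2$, forces PEHE at least $1/(4p^2)$. This suffices when $p\le2(n\epsilon)^{1/3}$.

Otherwise, put mass $m=\min\{1/p,1/(4n\epsilon)\}$ in each of $p-1$ cells and the rest in the last cell. Compare $u\equiv1/2$ with $u\equiv-1/2$, using the same $(X_i,T_i)$.

In a cell $G$ of mass $m$, the counts agree and the two sums shift by $N_G/2$ in total. The sums carry $\mathrm{Lap}(2/\epsilon)$ noise, so the two laws of the cell's statistics are within $\epsilon\,\mathbb EN_G\le1/4$ in total variation. The prediction has the wrong sign with average probability at least $3/8$. The worst-case PEHE is thus at least $\frac3{32}(p-1)m\ge c(n\epsilon)^{-2/3}$. ∎

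### C.2 Proof of Theorem 3

Until the final step, we allow any $0<s\le d$.

*Privacy.* The counts at each level have $\ell_1$-sensitivity $2$, so step 1 costs at most $\sum_j\epsilon/(4j^2)<\epsilon/2$. In step 3, a replacement affects two chains of cubes, and the heights along a chain are distinct. That step costs at most $2(D+1)\sum_{t\ge0}\epsilon2^{-st}/\kappa=\epsilon/2$.

*Accuracy of the means.* Let $B_j$ be the event that, at some level $i\ge\max\{j,1\}$, a noise variable of step 1 exceeds $\tau_i$ in absolute value. These events decrease with $j$. Since $\epsilon\tau_i\ge2^{is}$,

$$\mathbb P(B_j)\le\sum_{i\ge\max\{j,1\}}2^{id}\exp\big(-2^{is}/(8i^2)\big)\le C2^{-3jd}.\tag{9}$$

Write $\bar f_G$ for the mean of a function $f$ over the sample points in $G$. If there are none, use its value at the center. For retained $G$, let $e_G$ be the largest of $|\hat y_G-\bar u_G|$ and the errors $|\hat m_{G,\alpha}-\overline{x^\alpha}_G|$. Let $\mathcal F$ be generated by the features and the noise of step 1. We claim that, for retained $G$ of level $j$,

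$$\mathbb E[e_G^2\mid\mathcal F]\le C\big(\eta_j^2+\mathbf 1_{B_j}\big).\tag{10}$$

Since $e_G\le2$, this is immediate for $j=0$ and on $B_j$. Otherwise, $G$ contains a retained cube of level $j+t(G)$, so $N_G\ge\tau_{j+t(G)}$. With $b=\kappa2^{st(G)}/\epsilon$, this gives $1/N_G\le\eta_j^2$ and $b/N_G\le\kappa\eta_j$.

Let $S$ be one of the noisy sums, $\bar f_G$ its target mean, and $S_0$ the noisy count. Given $\mathcal F$, the variable $S-\bar f_GS_0$ has second moment at most $N_G+4b^2$. By Chebyshev's inequality, $S_0<N_G/2$ with probability at most $8b^2/N_G^2$. The truncated ratio therefore has mean squared error at most $C(1/N_G+b^2/N_G^2)$. This proves (10).

*Depth of the tree.* Condition on the features. Let $j(x)$ be the level of $G(x)$. Let $k=k(x)$ be the largest level $1\le j\le J$ whose cube containing $x$ has at least $3\tau_j$ points, with $k=0$ if there is none.

If $k\ge1$ and $j(x)<k$, then one of the first $k$ noise variables along the path to $x$ is below $-\tau_k$. This has probability at most $k\exp(-2^{ks}/(8k^2))\le C\eta_k^2$. Together with (9), this gives

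$$\mathbb E\big[\eta_{j(x)}^2+\mathbf 1_{B_{j(x)}}\mid X_1,\dots,X_n\big]\le C\eta_{k(x)}^2.\tag{11}$$

Take $p=2^{j_0d}$ with $0\le j_0\le J$. Points with $k(X_i)\ge j_0$ have $\eta_{k(X_i)}^2\le p^{-2s/d}$. The other points lie in the maximal cubes among those of level $1\le j\le j_0$ with $N_G<3\tau_j$. These maximal cubes are disjoint, and $k=j-1$ on each of them.

Since $|G|\ge1/p$ and $s\le d$, each such cube contributes at most

$$3\tau_j\eta_{j-1}^2\le C\big(1+|G|^{s/d}/\epsilon\big)\le C|G|\big(p+p^{1-s/d}/\epsilon\big)$$

to $\sum_i\eta_{k(X_i)}^2$. Their volumes sum to at most $1$, so

$$\frac1n\sum_i\eta_{k(X_i)}^2\le C\Big(p^{-2s/d}+\frac pn+\frac{p^{1-s/d}}{n\epsilon}\Big).\tag{12}$$

Rounding extends (12) to all $p\in[1,n]$, and it is trivial for $p>n$.

*Final step.* For $s\le1$, we have $|\hat u(x)-u(x)|\le e_{G(x)}+C\eta_{j(x)}$. Inequalities (10)–(12) bound the expected squared error at the sample points, and Lemma 1(a) gives (6). ∎

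## D PROOF OF THEOREM 4

### D.1 Lower bound

Divide $[0,1]^d$ into $b^d$ equal cubes and place a smooth bump of arbitrary sign inside each. For a small constant $c_0$, bumps of height $a=c_0b^{-s}\le1/2$ give functions in $\Sigma(s,L)$ that vanish at the origin.

Put mass $\min\{b^{-d},1/(200n\phi(a))\}$ at each center and the rest at the origin. Lemma 3 gives the lower bound

$$c\min\Big\{b^{-2s},\ \frac{b^d}n+\frac{b^{d-s}}{n\epsilon}\Big\}.$$

The three choices $b=\lceil n^{1/(2s+d)}\rceil$, $b=\lceil(n\epsilon)^{1/(s+d)}\rceil$ and $b=1$ together give $cR_s$.

### D.2 One dictionary for every $s\ne d$

The *local coordinates* of a level-$j$ cube with lower corner $x_G$ are $2^j(x-x_G)$. For integers $k,j,m\ge0$, consider the piecewise polynomials of degree at most $k$ on the level-$j$ cubes whose local coefficients lie in $2^{-m}\mathbb Z$. Let $\mathcal W_0$ contain all their truncations to $[-1,1]$.

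Order the cubes so that consecutive ones are adjacent. Passing to the next cube's coordinates is an integer shift, so it preserves the coefficient lattice. Encode a function by $k,j,m$, the coefficients of the first polynomial, and the coefficients of each successive difference, all coefficients being in units of $2^{-m}$. Charge $1+2\log(2+|z|)$ for each integer $z$. This defines valid lengths, because $\sum_{z\in\mathbb Z}e^{-1}(2+|z|)^{-2}<1$ and the first three integers determine how many follow.

For $u\in\Sigma(s,L)$, take $k=\lceil s\rceil-1$ and $m=\lceil js\rceil$, and round the Taylor polynomials of $u$. Each rounded polynomial is within $C2^{-js}$ of $u$ on its own cube and on adjacent cubes. By equivalence of norms on polynomials, each difference is encoded by integers bounded by $C$. The header and the first polynomial cost $O(j+1)$. The total length is thus at most $C2^{jd}$.

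Hence Lemma 2 applies with $H(\eta)=C\eta^{-d/s}$. For $s>d$, take $\rho=n^{-s/(2s+d)}$. For $s<d$, take $\rho=\max\{n^{-s/(2s+d)},(n\epsilon)^{-s/(s+d)}\}$. Both choices give PEHE at most $CR_s$. For $s=d$, the same dictionary bounds the first term of (5) by $Cn^{-2/3}$.

### D.3 The final estimator and the case $s=d$

Split the sample into two halves. Run Algorithm 2 with parameter $s=d$ on the first half, and build from its output the family $\mathcal W_1$ defined below. Then run Algorithm 1 on the second half with $\mathcal W_0\cup\mathcal W_1$, adding $1$ to the lengths in $\mathcal W_0$.

Each record is used in only one stage, so the procedure is $\epsilon$-DP. Conditionally on the first stage, Theorem 1 and the bounds of Section D.2 still hold. It remains to prove that, for $u\in\Sigma(d,L)$,

$$\mathbb E\int_0^1\Psi\le C\big(n^{-2/3}+(n\epsilon)^{-1}\big).\tag{13}$$

All polynomials below have degree less than $d$. Let $P_G$ be the Taylor polynomial of $u$ at the center of $G$. Then $|u-P_G|\le C|G|$ on $G$. Its coefficients in the monomials $x^\alpha$ have $\ell_1$-norm at most a constant $B=B(d,L)$.

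*Full and active cubes.* By equivalence of norms and scaling, there is an integer $m=m(d)\ge1$ with the following property. For any cube $F$, every polynomial $P$ oscillates by at most $\frac12\sup_F|P|$ on each descendant $G$ lying $m$ levels below $F$. Consequently,

$$\sup_F|P|\le2\max_G|\bar P_G|.\tag{14}$$

Call a retained cube *full* if all these descendants are retained, and *active* otherwise. Every $G(x)$ is active.

The maximal non-retained cubes partition $[0,1]^d$, and each active cube contains one of them at most $m$ levels below it. Hence

$$\sum_{G\text{ active}}|G|\le m2^{md}.\tag{15}$$

*Pilot polynomials.* For a full cube $F$, let $\hat P_F=\sum_\alpha\theta_\alpha x^\alpha$ minimize

$$\max_G\Big|\hat y_G-\sum_\alpha\theta_\alpha\hat m_{G,\alpha}\Big|\qquad\text{subject to }\sum_\alpha|\theta_\alpha|\le B,$$

where $G$ ranges over the descendants in (14). The objective at $P_F$ is at most $C(|F|+\max_Ge_G)$. For a feasible polynomial, replacing the noisy monomial means by exact ones changes each residual by at most $Be_G$. Applying (14) to $\hat P_F-P_F$ gives

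$$\sup_F|\hat P_F-u|\le C\big(|F|+\max_Ge_G\big).\tag{16}$$

*The family $\mathcal W_1$.* From now on, sums and products over $G$ run over active cubes. Given vectors $z_G\in\mathbb Z^D$, define polynomials from the top of the tree downward by

$$p_G=\mathrm{base}_G+|G|\langle z_G,\chi_G\rangle.$$

Here $\chi_G$ lists the $D$ monomials in the local coordinates of $G$. The base is $0$ if $G$ is the root, $p_F$ if its parent $F$ is active, and $\hat P_F$ if its parent $F$ is full. Let $w_z(x)$ be $p_{G(x)}(x)$ truncated to $[-1,1]$.

For $r\in\mathcal R$, define

$$\nu_r(z)=\prod_{G:\,z_G\ne0}\min\{1,|G|/r\}^2\,e^{-\sqrt{\|z_G\|_1}},\qquad S_r=\sum_z\nu_r(z).$$

Factoring the sum gives $\log S_r\le C\sum_G\min\{1,|G|/r\}^2$. For each pair $(r,z)$, include $w_z$ in $\mathcal W_1$ with length

$$\ell(r,z)=\log(S_r/\nu_r(z))+\log(4/r).$$

These elements have total weight $\sum e^{-\ell}=1/2$, so $\mathcal W_0\cup\mathcal W_1$ is a dictionary.

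*A comparator.* Choose $z$ recursively by rounding the local coefficients of $(P_G-\mathrm{base}_G)/|G|$. Then $|p_G-u|\le C|G|$ on $G$, so $|w_z(x)-u(x)|\le C|G(x)|$. By (11), (12) and Lemma 1(a),

$$\mathbb E\|u-w_z\|^2\le C\big(n^{-2/3}+(n\epsilon)^{-1}\big).\tag{17}$$

If $G$ is the root or has an active parent, then $\|z_G\|_1\le C$. If $G$ has level $j$ and a full parent, then (10) and (16) give

$$\mathbb E[\|z_G\|_1^2\mid\mathcal F]\le C\big(1+|G|^{-2}\mathbf 1_{B_j}\big).$$

There are $2^{jd}$ cubes of level $j$. So (9) and (15) yield

$$\mathbb E\sum_G|G|\big(1+\|z_G\|_1^2\big)\le C+C\sum_j2^{2jd}\,\mathbb P(B_j)\le C.\tag{18}$$

*One comparator per scale.* Obtain $z^r$ from $z$ by setting $z_G$ to zero whenever $|G|\,\|z_G\|_1^{3/2}\le r$. A discarded nonzero vector has $|G|\le r$. Discarding it changes the function only on $G$, and by at most $|G|\,\|z_G\|_1\le r^{2/3}|G|^{1/3}$. Summing along a chain of nested cubes gives

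$$\|w_{z^r}-w_z\|_\infty\le\frac r{1-2^{-1/3}}\le5r.$$

A surviving vector has $r/|G|<\|z_G\|_1^{3/2}$, so it contributes at most $7\sqrt{\|z_G\|_1}$ to $\log(1/\nu_r(z^r))$. The radii at which it survives sum to at most $2|G|\,\|z_G\|_1^{3/2}$. Also, $\sum_rr\min\{1,|G|/r\}^2\le4|G|$. Therefore

$$\sum_{r\in\mathcal R}r\,\ell(r,z^r)\le C+C\sum_G|G|\big(1+\|z_G\|_1^2\big).\tag{19}$$

Using $w_{z^r}$ in the definition of $\Psi$ gives

$$\Psi(6r)\le\mu[(|u-w_z|-r)_+]+\frac{C\,\ell(r,z^r)}{n\epsilon}.$$

Since $\Psi$ is nonincreasing and $\sum_{r\in\mathcal R}r(x-r)_+\le2x^2$ for $x\ge0$,

$$\int_0^1\Psi\le\sum_{r\in\mathcal R}6r\,\Psi(6r)\le12\|u-w_z\|^2+\frac C{n\epsilon}\sum_{r\in\mathcal R}r\,\ell(r,z^r).$$

Taking expectations and using (17)–(19) proves (13), and with it Theorem 4. ∎
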